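\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\D}[2]{\mathsf{D}(#1\|#2)}
\newcommand{\F}[3]{\mathsf{F}_{#1}(#2\|#3)}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title[Oracle Inequalities for Quantum Prediction]{Optimal Oracle Inequalities for Quantum Maximum Likelihood Prediction}
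\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum maximum likelihood predictor (QMLP) of Sreekumar and Weinberger fits a class of $d$-dimensional states to the covariance embedding of $n$ independent samples. Their bound on its excess risk in quantum relative entropy is $\tilde O(d/\sqrt n)$ in general, depends on the smallest eigenvalue of the target, and needs an expressivity assumption. We show that, with add-one smoothing and optimization over the convex hull of the class, the expected excess risk is at most $\log\frac{n+d}{n+1}$, for every distribution and every embedding. With smoothing tuned to the confidence level, the excess risk is $O((d+\log d\,\log(1/\delta))/n)$ with probability $1-\delta$. Both rates are minimax optimal. We also prove trace-norm bounds free of logarithmic factors, and bounds in terms of an effective rank. For the unmodified QMLP over a nonconvex class, we remove the expressivity assumption and obtain the optimal rate up to logarithmic factors.
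\end{abstract}
\keywords{Quantum maximum likelihood prediction, covariance embedding, oracle inequality, additive smoothing, quantum relative entropy}
\maketitle

\section{Introduction}
Predicting the next symbol of an independent and identically distributed (i.i.d.) sequence under log loss has a well understood cost. On an alphabet of size $d$, Laplace's add-one rule has expected excess loss at most $d/n$ after $n$ observations, however small the symbol probabilities are. For very large alphabets this is of little use. Motivated by language models, \citet{SW} proposed to embed the symbols as unit vectors in a Hilbert space of moderate dimension $d$. The data distribution then becomes a density operator $\rho_p$, and their QMLP is the member of a model class $\Sigma$ that best fits the embedded sample in quantum relative entropy.

Their main result \citep[Theorem 1]{SW} assumes that $\rho_p>0$ and that $\Sigma$ approximates $\rho_p$ to within $\epsilon$ in relative entropy. It bounds the expected squared trace-norm error by $28\epsilon+\tilde O(d/\sqrt n)$, and by $O(d^2\|\rho_p^{-1}\|/n)$ if $\epsilon=0$. Under the further assumption that $\Sigma$ also approximates the empirical state to within $\epsilon$, it bounds the expected relative entropy by $\epsilon+\tilde O(d/\sqrt n)$, and by $O(\|\rho_p^{-1}\|/n)$ if $\epsilon=0$ and $n$ is large. Corresponding tail bounds are also given. Here $\tilde O$ hides logarithms of $n$, $d$ and inverse eigenvalues. Note that $\|\rho_p^{-1}\|$ is at least $d$ and can be arbitrarily large.

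Are the conditioning of $\rho_p$ and the slow rate under misspecification intrinsic to the problem? Does one pay for the $d^2-1$ parameters of a state? We answer both questions in the negative. Up to universal constants, prediction after a $d$-dimensional embedding is no harder than prediction on $d$ letters, in expectation and in deviation, whether or not the model is correct.

\subsection{Contributions}
\begin{enumerate}[(i)]
\item We prove two deterministic inequalities for the QMLP over a convex class (Proposition \ref{prop:four}). They reduce its analysis to that of the smoothed empirical state.
\item We bound the risk and the deviations of the smoothed QMLP over $\conv(\Sigma)$ (Theorem \ref{thm:main}). In relative entropy the approximation error has coefficient one, and the remainder is at most $d/n$ in expectation and $O((d+\log d\,\log(1/\delta))/n)$ with probability $1-\delta$. The squared trace-norm error is $O(\epsilon+(d+\log(1/\delta))/n)$. No eigenvalue or expressivity condition is needed.
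\item For the original predictor over an arbitrary compact class, we obtain the bound $\epsilon+\tilde O(\sqrt{\epsilon r/n}+r/n)$ without the expressivity assumption, where $r\le d$ is an effective rank (Theorem \ref{thm:orig}).
\item We give matching lower bounds (Proposition \ref{prop:lower}). In particular, the convex hull in Theorem \ref{thm:main} cannot be dispensed with.
\end{enumerate}

\subsection{Related work}
The information-theoretic study of covariance embeddings is due to \citet{Bach}. The matrix add-one rule appears in \citet{KKW}, who proved that its worst-case cumulative regret equals that of the classical rule. That regret is of order $d\log n$ and is measured against all states. Our concern is the risk and the tails of a single prediction constrained by a model class.

For probability vectors, the bound $\log\frac{n+d}{n+1}$ for the add-one rule is classical \citep{Catoni,MG}. Our expectation bound adapts its leave-one-out proof, together with a resolvent argument from \citet{MR}. The optimal classical deviation rates were found by \citet{Mourtada}. We borrow from that work the confidence-dependent smoothing level, the use of an effective support size, and the idea of treating underestimated frequencies separately. Its analysis is based on the counts of individual symbols, which have no counterpart when the embedded vectors are not orthogonal. We use instead the integral formula of \citet{Frenkel}, whose truncations are $f$-divergences in the sense of \citet{HT}. We control these by the entropy method \citep{BLM} and by the matrix Chernoff method \citep{Tropp} on the exterior algebra. Exterior algebra was used earlier by \citet{Huang} to bound partial sums of eigenvalues of random matrices. The commutative case of \eqref{eq:four} below is the four-point property of \citet{CT}.

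\section{Preliminaries}
\subsection{Notation}
Let $\HH_d$ be a Hilbert space of dimension $d\ge2$ and $\cS(\HH_d)$ its set of density operators (states). We write $\norm{\cdot}$ and $\norm{\cdot}_1$ for the operator and trace norms, and $\vee$ and $\wedge$ for maximum and minimum. Logarithms are natural. The positive part $H_+$ of a self-adjoint $H$ satisfies
\begin{equation}\label{eq:pos}
\Tr H_+=\max_{0\le T\le I}\Tr[TH],
\end{equation}
with the maximum attained at the projection onto the support of $H_+$. Hence $H\mapsto\Tr H_+$ is monotone, convex and subadditive.

\subsection{Quantum Relative Entropy and Its Integral Representation}
The quantum relative entropy is $\D\rho\sigma=\Tr[\rho(\log\rho-\log\sigma)]$ if the support of $\rho$ lies in that of $\sigma$, and $\infty$ otherwise. We freely use its joint convexity, data processing, and Pinsker's inequality $\norm{\rho-\sigma}_1^2\le2\D\rho\sigma$. For states $\rho$ and $\tau>0$ and self-adjoint $H$, the variational formula \citep{Petz} gives
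\begin{equation}\label{eq:var}
\Tr[\rho H]\le\D\rho\tau+\log\Tr e^{\log\tau+H}.
\end{equation}
The triple matrix inequality of \citet{Lieb} states that for $A,B,C>0$,
\begin{equation}\label{eq:lieb}
\Tr e^{\log A-\log B+\log C}\le\int_0^\infty\Tr\big[A(B+tI)^{-1}C(B+tI)^{-1}\big]\,dt .
\end{equation}
For $A\ge0$, $B>0$ and $c\in[1,\infty]$, define
\[
\F cAB\coloneqq\int_0^c h_{A,B}(\gamma)\,\frac{d\gamma}{\gamma},\qquad
h_{A,B}(\gamma)\coloneqq\begin{cases}\Tr(\gamma B-A)_+,&0\le\gamma<1,\\ \Tr(A-\gamma B)_+,&\gamma\ge1.\end{cases}
\]
Each $\mathsf F_c$ is nonnegative, jointly convex and positively homogeneous, and vanishes when $A=B$. After a change of variable, the formula of \citet{Frenkel} reads
\begin{equation}\label{eq:frenkel}
\F\infty AB=\Tr[A(\log A-\log B)]-\Tr A+\Tr B .
\end{equation}
In particular, $\mathsf F_2\le\mathsf F_\infty=\mathsf D$ on pairs of states.

\section{Prediction task}
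Let $X_1,X_2,\dots$ be i.i.d.\ with an arbitrary law $P$ on $\cX$, and let $\varphi:\cX\to\HH_d$ be a measurable map into unit vectors. Put
\[
W_i\coloneqq\proj{\varphi(X_i)},\qquad S_n\coloneqq\sum_{i=1}^nW_i,\qquad\rho_p\coloneqq\EE[W_1].
\]
A predictor is a state $\sigma$ computed from $X_1,\dots,X_n$. Its log loss on the next symbol is $-\Tr[W_{n+1}\log\sigma]$, whose conditional mean is $\D{\rho_p}\sigma$ plus the entropy of $\rho_p$. As in \citet{SW}, the model class $\Sigma\subseteq\cS(\HH_d)$ is compact, and the supports of its members span $\HH_d$. Its approximation error is
\[
\epsilon\coloneqq\min_{\sigma\in\Sigma}\D{\rho_p}\sigma=\D{\rho_p}{\sigma_p^\star}.
\]

\subsection{Smoothed Quantum Maximum Likelihood Predictor}
For $\lambda>0$, define
\begin{equation}\label{eq:pred}
\tau_\lambda\coloneqq\frac{S_n+\lambda I}{n+\lambda d},\qquad
\sigma_\lambda\coloneqq\argmin_{\sigma\in\conv(\Sigma)}\D{\tau_\lambda}\sigma .
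\end{equation}
The convex hull is compact and contains a positive definite state. Since $\tau_\lambda>0$, the minimizer exists and is positive definite. It is unique by strict convexity.

For $n\ge2$, the predictors analyzed by \citet{SW} are
\begin{equation}\label{eq:orig}
\sigma_n^\star\in\argmin_{\sigma\in\Sigma}\D{\tau_{\lambda_0}}\sigma,\qquad
\hat\sigma_n^\star\coloneqq\Big(1-\frac1n\Big)\sigma_n^\star+\frac{I}{nd},\qquad\text{with }\lambda_0\coloneqq\frac{n}{(n-1)d}.
\end{equation}
Indeed, $\tau_{\lambda_0}=(1-\frac1n)\frac{S_n}n+\frac I{nd}$ is their perturbed empirical state. Thus $\sigma_n^\star=\sigma_{\lambda_0}$ when $\Sigma$ is convex.

\section{Main Results}
\subsection{Structural and Statistical Properties of the Smoothed Predictor}
We begin with a deterministic statement.

\begin{prop}[Quantum four-point inequalities]\label{prop:four}
Let $\cC\subseteq\cS(\HH_d)$ be compact and convex, and contain a positive definite state. Let $\tau>0$ be a state and $\tilde\sigma=\argmin_{\sigma\in\cC}\D\tau\sigma$. Then, for all $\rho\in\cS(\HH_d)$ and $\sigma\in\cC$,
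\begin{align}
\D\rho{\tilde\sigma}&\le\D\rho\sigma+\D\rho\tau,\label{eq:four}\\
\norm{\tilde\sigma-\rho}_1^2&\le16\,\D\rho\sigma+16\,\F2\rho\tau.\label{eq:fourtr}
\end{align}
\end{prop}

The proof (Section \ref{sec:pf-four}) identifies the right side of \eqref{eq:lieb} with the quantity in the first-order optimality condition for $\tilde\sigma$. The truncation in \eqref{eq:fourtr} keeps logarithms out of the trace-norm tail bound below.

Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\rho_p$, and set
\[
r\coloneqq\sum_{j=1}^d(n\mu_j\wedge1),\qquad\ell\coloneqq0\vee\log\frac1\lambda,\qquad\kappa\coloneqq\lambda d+2r\ell .
\]
The effective rank $r$ satisfies $1\le r\le n\wedge\operatorname{rank}\rho_p$. For $\lambda=1$ we have $\ell=0$ and $\kappa=d$.

\begin{theorem}[Oracle inequalities and concentration for QMLP]\label{thm:main}
For all $P$, $\varphi$ and $\Sigma$ as above and all $n\ge1$, $\lambda>0$ and $u>0$, the predictor \eqref{eq:pred} satisfies the following.
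\begin{enumerate}[(i)]
\item \textbf{Trace norm:} $\EE\norm{\sigma_\lambda-\rho_p}_1^2\le2\epsilon+2\kappa/n$, and with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:trtail}
\norm{\sigma_\lambda-\rho_p}_1^2\le16\epsilon+\frac{32(\kappa+10u)}n .
\end{equation}
\item \textbf{Quantum relative entropy:}
\begin{equation}\label{eq:mean}
\EE\,\D{\rho_p}{\sigma_\lambda}\le\epsilon+\log\frac{n+\lambda d}{n+1}+\frac{2r\ell}n\le\epsilon+\frac\kappa n,
\end{equation}
and with probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:tail}
\D{\rho_p}{\sigma_\lambda}\le\epsilon+\frac{3\lambda d+20u+u\log(1+u/\lambda)+30(r+u)\ell}{n}.
\end{equation}
\end{enumerate}
\end{theorem}

The main work (Section \ref{sec:pf-main}) lies in \eqref{eq:tail}. We split the integral in \eqref{eq:frenkel} at $\gamma=2$. The lower part is a self-bounding function of the sample, and the upper part is controlled level by level through exponential moments.

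\begin{remark}[Choice of smoothing]
Three choices of $\lambda$ are of interest. The add-one rule $\lambda=1$ gives
\begin{equation}\label{eq:addone}
\EE\,\D{\rho_p}{\sigma_1}\le\epsilon+\log\frac{n+d}{n+1}\le\epsilon+\frac{d-1}{n+1}.
\end{equation}
The first inequality is an equality when $\Sigma=\cS(\HH_d)$ and $P$ is a point mass. The choice $\lambda=1\vee(u/d)$ gives, with probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:tuned}
\D{\rho_p}{\sigma_\lambda}\le\epsilon+\frac{3d+23u+u\log(1+d)}n .
\end{equation}
For both choices, \eqref{eq:trtail} is $16\epsilon+O((d+u)/n)$. Finally, $\lambda=\lambda_0$ gives $\kappa\le2+2r\log d$. So for convex $\Sigma$, the original predictor $\sigma_n^\star$ has expected excess risk at most $(2+2r\log d)/n$, which can be small even when $d\gg n$.
\end{remark}

By data processing, all these bounds pass to the output distributions of any measurement applied to $\rho_p$ and $\sigma_\lambda$.

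\subsection{The Original Predictor over Nonconvex Classes}
The next result leaves the predictors \eqref{eq:orig} unchanged. It makes no assumption on how well $\Sigma$ fits the empirical state.

\begin{theorem}[Rates without convexity]\label{thm:orig}
Let $n\ge2$, $\rho_p>0$ and $\epsilon<\infty$. Put
\[
b\coloneqq\log\big(dn\vee\|\rho_p^{-1}\|\vee\|(\sigma_p^\star)^{-1}\|\big),\qquad\Delta_0\coloneqq\D{\rho_p}{\tau_{\lambda_0}}.
\]
Then, for every sample,
\begin{equation}\label{eq:origbound}
\tfrac12\norm{\sigma_n^\star-\rho_p}_1^2\ \vee\ \D{\rho_p}{\hat\sigma_n^\star}\le\Big(\sqrt\epsilon+\sqrt{2/n}+(b+2)\sqrt{\Delta_0}\Big)^2 .
\end{equation}
Moreover, $n\,\EE\Delta_0\le2+2r\log d$, and for every $u>0$, with probability at least $1-4e^{-u}$,
\[
n\Delta_0\le6+20u+u\log(1+du)+30(r+u)\log d .
\]
\end{theorem}

The proof (Section \ref{sec:pf-orig}) replaces Proposition \ref{prop:four} by an approximate triangle inequality. The right side of \eqref{eq:origbound} is concave in $\Delta_0$, so its expectation is at most $\epsilon+\tilde O(\sqrt{\epsilon r/n}+r/n)$.

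\subsection{Optimality of the Rates}
The orthonormal embedding already supplies the lower bounds. Part (i) below is a direct consequence of \citet[Theorem 4]{Mourtada}. Part (ii) uses the construction in Lemma 1 of that paper, and Part (iii) is a standard Assouad argument.

\begin{prop}[Lower bounds]\label{prop:lower}
Let $\varphi$ map $\cX=\{1,\dots,d\}$ onto an orthonormal basis of $\HH_d$.
\begin{enumerate}[(i)]
\item Let $n\ge d\ge5000$ and $1<u<n$. For every predictor $\hat\sigma$ there is a $P$ such that $\D{\rho_p}{\hat\sigma}\ge(d+u\log d)/(5000n)$ with probability at least $e^{-u}$.
\item Let $u>0$. For every predictor $\hat\sigma$ there is a $P$ such that $\D{\rho_p}{\hat\sigma}\ge(1-e^{-u/n})\log(d-1)$ with probability at least $e^{-u}$.
\item Let $d\le n$ be even and $\frac14\sqrt{d/n}\le a\le\frac12$. There is a finite $\Sigma$ such that, for every $\Sigma$-valued predictor $\hat\sigma$, some $P$ satisfies $\epsilon\le4a^2/3$ and $\EE\,\D{\rho_p}{\hat\sigma}\ge\epsilon+\frac a8\sqrt{d/n}$.
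\end{enumerate}
\end{prop}

Take $\Sigma=\cS(\HH_d)$, so that $\epsilon=0$. By Part (i), the rates in \eqref{eq:addone} (take $u=2$) and \eqref{eq:tuned} are minimax optimal. By Part (ii), \eqref{eq:tuned} is optimal up to a factor $1+o(1)$ when $d\to\infty$ and $d/\log d\ll u\ll n$. The trace-norm rate $(d+u)/n$ matches the classical optimal rate for squared $\ell_1$ distance \citep{Canonne}. Part (iii) shows that a predictor confined to a nonconvex class cannot in general avoid the term $\sqrt{\epsilon d/n}$. Hence Theorem \ref{thm:orig} is optimal in the worst case up to logarithmic factors, and Theorem \ref{thm:main} fails without the convex hull.

\section{Proofs}
\subsection{Proof of Proposition \ref{prop:four}}\label{sec:pf-four}
The minimum is finite and $\tau>0$, so $\tilde\sigma>0$. The function $s\mapsto\Tr[\tau\log(\tilde\sigma+s(\sigma-\tilde\sigma))]$ on $[0,1)$ is maximal at $s=0$. The derivative of the logarithm at $\tilde\sigma$ is the map $H\mapsto\int_0^\infty(\tilde\sigma+tI)^{-1}H(\tilde\sigma+tI)^{-1}dt$, which sends $\tilde\sigma$ to $I$. Therefore
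\[
\int_0^\infty\Tr\big[\tau(\tilde\sigma+tI)^{-1}\sigma(\tilde\sigma+tI)^{-1}\big]dt\le\Tr\tau=1 .
\]
Suppose that $\sigma>0$. Combining \eqref{eq:var} with \eqref{eq:lieb}, as in the proof of strong subadditivity by \citet{LR}, we obtain
\[
\D\rho{\tilde\sigma}-\D\rho\sigma=\Tr[\rho(\log\sigma-\log\tilde\sigma)]\le\D\rho\tau+\log\Tr e^{\log\tau-\log\tilde\sigma+\log\sigma}\le\D\rho\tau .
\]
For singular $\sigma$, apply this to $(1-s)\sigma+s\tilde\sigma$, use convexity of $\D\rho\cdot$, and let $s\downarrow0$. This proves \eqref{eq:four}.

For \eqref{eq:fourtr}, put $\rho'=(\rho+\tilde\sigma)/2$, $\tau'=(\tau+\tilde\sigma)/2$ and $\sigma'=(\sigma+\tilde\sigma)/2\in\cC$. The state $\tilde\sigma$ maximizes both $\Tr[\tau\log(\cdot)]$ and $\Tr[\tilde\sigma\log(\cdot)]$ on $\cC$, so it also minimizes $\D{\tau'}\cdot$ there. By \eqref{eq:four},
\[
\D{\rho'}{\tilde\sigma}\le\D{\rho'}{\sigma'}+\D{\rho'}{\tau'}.
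\]
Since $\tau'\ge\tilde\sigma/2$, formula \eqref{eq:frenkel} gives
\[
\D{\rho'}{\tau'}-\F2{\rho'}{\tau'}\le\int_2^\infty\Tr\big(\rho'-\tfrac\gamma2\tilde\sigma\big)_+\frac{d\gamma}\gamma=\D{\rho'}{\tilde\sigma}-\F1{\rho'}{\tilde\sigma}.
\]
All terms in these two displays are finite. Adding them and using joint convexity,
\[
\F1{\rho'}{\tilde\sigma}\le\D{\rho'}{\sigma'}+\F2{\rho'}{\tau'}\le\tfrac12\D\rho\sigma+\tfrac12\F2\rho\tau .
\]
Let $v=\Tr(\tilde\sigma-\rho')_+=\frac14\norm{\tilde\sigma-\rho}_1$. For $\gamma<1$, subadditivity gives $\Tr(\gamma\tilde\sigma-\rho')_+\ge v-(1-\gamma)$. Hence $\F1{\rho'}{\tilde\sigma}\ge\int_{1-v}^1(v-1+\gamma)\,d\gamma=v^2/2$, and \eqref{eq:fourtr} follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}
Write $\rho=\rho_p$, $B=S_n+\lambda I$, $N=n+\lambda d$ and $\Delta=\D\rho{\tau_\lambda}$. We use two known inequalities.

First, let $Z$ be a bounded function of the independent variables $X_1,\dots,X_n$. Let $Z_i'$ be its value when $X_i$ is replaced by an independent copy $X_i'$, and let $\EE'$ denote expectation over the copies. By \citet[Theorem 5]{BLM}, for a constant $a>0$,
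\begin{equation}\label{eq:blm}
\sum_{i=1}^n\EE'(Z-Z_i')_+^2\le aZ\quad\Longrightarrow\quad\log\EE e^{\theta Z}\le\frac{\theta\,\EE Z}{1-a\theta}\quad\text{for }0<\theta<\frac1a .
\end{equation}
Second, let $H$ be self-adjoint and let $Y_1,\dots,Y_n$ be independent bounded random self-adjoint matrices. Iterating \citet[Corollary 3.3]{Tropp}, a consequence of Lieb's concavity theorem, gives
\begin{equation}\label{eq:tropp}
\EE\Tr\exp\Big(H+\sum_iY_i\Big)\le\Tr\exp\Big(H+\sum_i\log\EE e^{Y_i}\Big).
\end{equation}

\begin{lemma}[Concentration of the truncated divergence]\label{lem:bulk}
Let $m\ge n$ and $Z=\F2{m\rho}B$. Then $\PP(Z>2\,\EE Z+20u)\le e^{-u}$.
\end{lemma}
\begin{proof}
Let $h=h_{m\rho,B}$, and write $Z=Z_1+Z_2$ for the contributions of $(0,1)$ and $(1,2)$ to the integral. Note that $Z\le N+m$. Let $T_\gamma$ be the projection attaining \eqref{eq:pos} in the definition of $h(\gamma)$, and put
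\[
U=\int_0^1T_\gamma\,d\gamma,\qquad V=\int_1^2T_\gamma\,d\gamma .
\]
With $W_i'=\proj{\varphi(X_i')}$, using the same $T_\gamma$ in \eqref{eq:pos} to bound $Z_i'$ from below gives
\begin{equation}\label{eq:incr}
Z-Z_i'\le\Tr[(W_i-W_i')(U-V)]\le\Tr[W_iU]+\Tr[W_i'V].
\end{equation}
By \eqref{eq:pos}, $h$ is convex and Lipschitz on each of the two intervals. Almost everywhere, its derivative is $\Tr[BT_\gamma]$ on $(0,1)$ and $-\Tr[BT_\gamma]$ on $(1,2)$. Also, every measurable $f:[0,1]\to[0,1]$ satisfies
\[
\Big(\int_0^1f\Big)^2=2\int_0^1f(s)\int_0^sf(t)\,dt\,ds\le2\int_0^1sf(s)\,ds .
\]
Apply this to $f(s)=\Tr[W_iT_{1-s}]$. Since $S_n\le B$ and $h(0)=0$,
\[
\sum_i(\Tr[W_iU])^2\le2\int_0^1(1-\gamma)h'(\gamma)\,d\gamma=2\int_0^1h(\gamma)\,d\gamma\le2Z_1 .
\]
Next apply it to $f(s)=\Tr[W_i'T_{1+s}]$. On $(1,2)$ we have $n\Tr[\rho T_\gamma]\le m\Tr[\rho T_\gamma]=h(\gamma)-\gamma h'(\gamma)$. Integrating by parts and dropping the nonpositive boundary term,
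\[
\sum_i\EE'(\Tr[W_i'V])^2\le2\int_1^2(\gamma-1)\big(h(\gamma)-\gamma h'(\gamma)\big)d\gamma\le2\int_1^2\gamma(3\gamma-2)\frac{h(\gamma)}\gamma\,d\gamma\le8Z_2 .
\]
The last step is Chebyshev's integral inequality: $h(\gamma)/\gamma$ is nonincreasing, while $\gamma(3\gamma-2)$ is increasing with integral $4$. From \eqref{eq:incr} and $(x+y)^2\le5x^2+\frac54y^2$ we get $\sum_i\EE'(Z-Z_i')_+^2\le10Z$. Now use \eqref{eq:blm} with $a=10$ and $\theta=1/20$, followed by Markov's inequality.
\end{proof}

\begin{lemma}[Exponential moments of the underestimated mass]\label{lem:far}
Let $G_1,\dots,G_n$ be independent positive semidefinite operators of trace at most one on a space of dimension $k$, and let $G=\sum_iG_i$. For $\gamma>1$ and $a\ge0$, put $M=\Tr\big(\EE G-\gamma(G+aI)\big)_+$. Then
\[
\EE e^{(1-1/\gamma)M}\le\big(1+e^{-(\gamma-1)a}\big)^k,\qquad\PP(M>0)\le ke^{-(\gamma-1)a}.
\]
\end{lemma}
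\begin{proof}
Put $\theta=\gamma-1$, $c=1-1/\gamma$ and $H=c\,\EE G-\theta G-\theta aI$, so that $cM=\Tr H_+$. As $e^{-\theta}\le1/\gamma$, convexity gives $e^{-\theta y}\le1-cy$ on $[0,1]$. By operator monotonicity of the logarithm, every random operator $0\le Y\le I$ therefore satisfies
\[
\log\EE e^{-\theta Y}\le\log(I-c\,\EE Y)\le-c\,\EE Y .
\]
Let $\Gamma$ be any linear map between spaces of self-adjoint matrices with $0\le\Gamma(G_i)\le I$ for all $i$. By \eqref{eq:tropp} and monotonicity of the trace exponential,
\begin{equation}\label{eq:lift}
\EE\Tr e^{\Gamma(H)}\le\Tr e^{-\theta a\Gamma(I)}.
\end{equation}
Taking $\Gamma$ to be the identity map proves the second claim, because $M>0$ implies $\Tr e^H\ge1$.

For the first claim, let $\Gamma(H)$ act on the exterior algebra of the underlying space by
\[
\Gamma(H)(v_1\wedge\dots\wedge v_j)=\sum_{i=1}^jv_1\wedge\dots\wedge Hv_i\wedge\dots\wedge v_j,\qquad0\le j\le k .
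\]
Wedge products of orthonormal eigenvectors of $H$ form an orthonormal eigenbasis of $\Gamma(H)$. Its eigenvalues are thus the $2^k$ subset sums of those of $H$. It follows that $0\le\Gamma(G_i)\le I$, that the largest eigenvalue of $\Gamma(H)$ is $\Tr H_+$, and that $\Tr e^{-\theta a\Gamma(I)}=(1+e^{-\theta a})^k$. So \eqref{eq:lift} gives the first claim.
\end{proof}

By \eqref{eq:four} with $\cC=\conv(\Sigma)$ and $\sigma=\sigma_p^\star$, we have $\D\rho{\sigma_\lambda}\le\epsilon+\Delta$ for every sample. For Part (ii) it thus suffices to bound $\Delta$.

\medskip\noindent\textbf{Expected relative entropy.}
Concavity of the logarithm gives $\log(s+\lambda)\ge\log(s+1)-\ell/(s+1)$ for $s\ge0$. Hence
\begin{equation}\label{eq:dec}
\Delta\le\Tr[\rho\log\rho]+\log N-\Tr[\rho\log(S_n+I)]+\ell\,\Tr[\rho(S_n+I)^{-1}].
\end{equation}
Since $W_{n+1}\le I$, we have $S_n+I\ge S_{n+1}$. For $\eta>0$, independence, operator monotonicity and exchangeability yield
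\begin{align*}
\EE\Tr[\rho\log(S_n+I+\eta I)]&\ge\EE\Tr[W_{n+1}\log(S_{n+1}+\eta I)]
=\frac{\EE\Tr[S_{n+1}\log(S_{n+1}+\eta I)]}{n+1}\\
&\ge\frac{\EE\Tr[S_{n+1}\log S_{n+1}]}{n+1}\ge\Tr[\rho\log\rho]+\log(n+1).
\end{align*}
The last step is Jensen's inequality for the convex map $A\mapsto\Tr[A\log A]$. We let $\eta\downarrow0$. In the same way, $2(S_n+I)\ge S_{n+1}+I$ and concavity of $A\mapsto\Tr[A(A+I)^{-1}]$ yield
\[
\EE\Tr[\rho(S_n+I)^{-1}]\le\frac{2\,\EE\Tr[S_{n+1}(S_{n+1}+I)^{-1}]}{n+1}\le\sum_{j=1}^d\frac{2\mu_j}{(n+1)\mu_j+1}\le\frac{2r}n .
\]
Substituting in \eqref{eq:dec},
\begin{equation}\label{eq:EDelta}
\EE\Delta\le\log\frac N{n+1}+\frac{2r\ell}n\le\frac\kappa n,
\end{equation}
which proves \eqref{eq:mean}.

\medskip\noindent\textbf{Trace norm.}
The expectation bound follows from \eqref{eq:mean} and Pinsker's inequality. Apply Lemma \ref{lem:bulk} with $m=N$, so that $Z=N\F2\rho{\tau_\lambda}\le N\Delta$. By \eqref{eq:EDelta}, $\F2\rho{\tau_\lambda}\le(2\kappa+20u)/n$ with probability at least $1-e^{-u}$. Then \eqref{eq:fourtr} gives \eqref{eq:trtail}.

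\medskip\noindent\textbf{Deviations of the relative entropy.}
From now on $h=h_{n\rho,B}$. By \eqref{eq:frenkel},
\begin{equation}\label{eq:total}
\int_0^\infty h(\gamma)\frac{d\gamma}\gamma=n\Delta-n\log\frac Nn+\lambda d\ge n\Delta .
\end{equation}
By the first inequality in \eqref{eq:EDelta}, this integral has expectation at most $\kappa$. We split it at $2$ and at $\gamma_1\coloneqq1+(1\vee\lambda^{-2})$.

\emph{The range $(0,2)$.} Lemma \ref{lem:bulk} with $m=n$ shows that, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:r1}
\int_0^2h(\gamma)\frac{d\gamma}\gamma\le2\kappa+20u .
\end{equation}

\emph{The range $(2,\gamma_1)$.} This range is empty unless $\lambda<1$. On it, $h(\gamma)\le M_0\coloneqq\Tr(n\rho-2S_n)_+$. Let $\Pi$ be the spectral projection of $n\rho$ for $[1,\infty)$, and let $\Pi^\perp=I-\Pi$. Put $k=\Tr\Pi$ and $w=n\Tr[\Pi^\perp\rho]$, so that $k+w=r$. Expanding $(\frac12\Pi+2\Pi^\perp)S_n(\frac12\Pi+2\Pi^\perp)\ge0$ gives
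\[
S_n\ge\tfrac34\Pi S_n\Pi-3\Pi^\perp S_n\Pi^\perp .
\]
Consequently $M_0\le M_1+w+6M_2$, where
\[
M_1=\Tr\big(\Pi(n\rho-\tfrac32S_n)\Pi\big)_+,\qquad M_2=\Tr[\Pi^\perp S_n].
\]
Lemma \ref{lem:far} for $G_i=\Pi W_i\Pi$ on the range of $\Pi$, with $\gamma=3/2$ and $a=0$, gives $\EE e^{M_1/3}\le2^k$. Also, $M_2$ is a sum of independent $[0,1]$-valued variables and has mean $w$, so $\EE e^{M_2}\le e^{(e-1)w}$. By H\"older's inequality,
\[
\EE e^{M_0/9}\le e^{w/9}\,2^{k/3}\,e^{2(e-1)w/3}\le e^{12r/9}.
\]
As $\log(\gamma_1/2)\le2\ell$, we conclude that with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:r2}
\int_2^{\gamma_1}h(\gamma)\frac{d\gamma}\gamma\le2\ell\,(12r+9u).
\end{equation}

\emph{The range $(\gamma_1,\infty)$.} Let $\gamma_2=1+(u+\log d)/\lambda$. By Lemma \ref{lem:far} with $G_i=W_i$ and $a=\lambda$, we have $h(\gamma_2)=0$ with probability at least $1-e^{-u}$. On this event $h$ vanishes on $[\gamma_2,\infty)$, so the range contributes nothing if $\gamma_2\le\gamma_1$. Otherwise, put
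\[
Y_\gamma=\Big(1-\frac1\gamma\Big)h(\gamma)-de^{-(\gamma-1)\lambda},\qquad L=\int_{\gamma_1}^{\gamma_2}\frac{d\gamma}{\gamma-1}.
\]
The same lemma gives $\EE e^{Y_\gamma}\le1$ for each $\gamma>1$. By Jensen's inequality and Fubini's theorem,
\[
\EE\exp\Big(\frac1L\int_{\gamma_1}^{\gamma_2}Y_\gamma\frac{d\gamma}{\gamma-1}\Big)\le1 .
\]
Let $z=(\gamma_1-1)\lambda=\lambda\vee\lambda^{-1}$. By Markov's inequality, with probability at least $1-e^{-u}$,
\[
\int_{\gamma_1}^{\gamma_2}h(\gamma)\frac{d\gamma}\gamma\le Lu+d\int_z^\infty\frac{e^{-s}}s\,ds\le Lu+\frac{de^{-z}}z\le Lu+\frac{\lambda d}e .
\]
Moreover,
\[
Lu\le u\log\frac{u+\log d}\lambda\le u\log\Big(1+\frac u\lambda\Big)+\log d,\qquad\log d\le\log(\lambda d)+\ell\le\frac{\lambda d}e+r\ell .
\]
Thus, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:r3}
\int_{\gamma_1}^\infty h(\gamma)\frac{d\gamma}\gamma\le u\log\Big(1+\frac u\lambda\Big)+\frac{2\lambda d}e+r\ell .
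\end{equation}

Combining \eqref{eq:total}--\eqref{eq:r3} by a union bound, with probability at least $1-4e^{-u}$,
\[
n\Delta\le(2+2/e)\lambda d+20u+u\log(1+u/\lambda)+(29r+18u)\ell .
\]
This implies \eqref{eq:tail}.\qed

\subsection{Proof of Theorem \ref{thm:orig}}\label{sec:pf-orig}
The bounds on $\Delta_0$ follow from Theorem \ref{thm:main}(ii) with $\Sigma=\cS(\HH_d)$, since $1/d\le\lambda_0\le2/d$. For \eqref{eq:origbound} we need a lemma.

\begin{lemma}[Approximate symmetry and triangle inequality]\label{lem:tri}
Let $\rho,\tau,\sigma$ be states with $\tau>0$ and $\sigma\ge e^{-b}I$. Then
\begin{align}
\D\tau\sigma&\le(1+b)\,\D\sigma\tau,\label{eq:sym}\\
\sqrt{\D\rho\sigma}&\le\sqrt{\D\tau\sigma}+\sqrt{(1+b/2)\,\D\rho\tau}.\label{eq:tri}
\end{align}
\end{lemma}
\begin{proof}
Take spectral decompositions $\tau=\sum_it_i\proj{\xi_i}$ and $\sigma=\sum_js_j\proj{\zeta_j}$. Following \citet{NS}, let $Y$ equal $\log(t_i/s_j)$ with probability $t_i|\langle\xi_i,\zeta_j\rangle|^2$. Then $Y\le b$, $\EE e^{-Y}=1$, and
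\[
a\coloneqq\D\tau\sigma=\EE Y=\EE[e^{-Y}-1+Y],\qquad\D\sigma\tau=\EE[1-(1+Y)e^{-Y}].
\]
For real $y$,
\[
\frac{y^2}{2+y_+}\le e^{-y}-1+y\le(1+y_+)\big(1-(1+y)e^{-y}\big).
\]
Indeed, for either sign of $y$, each inequality rearranges to $e^x\ge1+x+x^2/2$ or to $(2+x)e^{-x}\ge2-x$, with $x=|y|$. Taking expectations gives \eqref{eq:sym} and $\EE Y^2\le(2+b)a$.

Let $0<\theta<3/b$. The Golden--Thompson inequality and the Bernstein bound $e^{\theta y}\le1+\theta y+\frac{\theta^2y^2}{2(1-\theta b/3)}$, valid for $y\le b$, give
\[
\log\Tr e^{(1+\theta)\log\tau-\theta\log\sigma}\le\log\Tr[\tau^{1+\theta}\sigma^{-\theta}]=\log\EE e^{\theta Y}\le\theta a+\frac{\theta^2(1+b/2)a}{1-\theta b/3}.
\]
Put $c=\D\rho\tau$. Applying \eqref{eq:var} with $H=\theta(\log\tau-\log\sigma)$, dividing by $\theta$ and taking the infimum over $\theta$,
\[
\D\rho\sigma=c+\Tr[\rho(\log\tau-\log\sigma)]\le a+2\sqrt{(1+b/2)ac}+(1+b/3)c .
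\]
This implies \eqref{eq:tri}.
\end{proof}

Write $\tau=\tau_{\lambda_0}$. The states $\rho_p$, $\sigma_p^\star$ and $\hat\sigma_n^\star$ all dominate $e^{-b}I$. By \eqref{eq:sym}, $\D\tau{\rho_p}\le(1+b)\Delta_0$. Optimality of $\sigma_n^\star$ and \eqref{eq:tri} for the triple $(\tau,\rho_p,\sigma_p^\star)$ then give
\[
\sqrt{\D\tau{\sigma_n^\star}}\le\sqrt{\D\tau{\sigma_p^\star}}\le\sqrt\epsilon+\sqrt{(1+b/2)(1+b)\Delta_0}.
\]
Since $\hat\sigma_n^\star\ge(1-1/n)\sigma_n^\star$, we have $\D\tau{\hat\sigma_n^\star}\le\D\tau{\sigma_n^\star}+2/n$. Pinsker's inequality, and \eqref{eq:tri} for the triple $(\rho_p,\tau,\hat\sigma_n^\star)$, give respectively
\begin{align*}
\norm{\sigma_n^\star-\rho_p}_1/\sqrt2&\le\sqrt{\D\tau{\sigma_n^\star}}+\sqrt{\Delta_0},\\
\sqrt{\D{\rho_p}{\hat\sigma_n^\star}}&\le\sqrt{\D\tau{\sigma_n^\star}}+\sqrt{2/n}+\sqrt{(1+b/2)\Delta_0}.
\end{align*}
Now \eqref{eq:origbound} follows from $\sqrt{1+b/2}\,(1+\sqrt{1+b})\le b+2$.\qed

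\subsection{Proof of Proposition \ref{prop:lower}}
Here $\rho_p$ is diagonal with entries $P$. If $\hat Q$ is the diagonal of $\hat\sigma$, then $\hat Q$ is a classical estimator, and data processing gives $\D{\rho_p}{\hat\sigma}\ge\mathsf D_{\mathsf{KL}}(P\|\hat Q)$. Part (i) follows, since \citet[Theorem 4]{Mourtada} is the same statement for $\mathsf D_{\mathsf{KL}}(P\|\hat Q)$.

For Part (ii), let $(s_1,\dots,s_d)$ be the value of $\hat Q$ on the sample $(1,\dots,1)$. Choose $j\ge2$ with $s_j\le(1-s_1)/(d-1)$. Let $P$ give mass $q=1-e^{-u/n}$ to $j$ and mass $1-q$ to $1$. That sample then has probability $e^{-u}$, and on it
\[
\mathsf D_{\mathsf{KL}}(P\|\hat Q)\ge(1-q)\log\frac{1-q}{s_1}+q\log\frac q{1-s_1}+q\log(d-1)\ge q\log(d-1).
\]

For Part (iii), let $\eta=\frac14\sqrt{d/n}$. For $v\in\{\pm1\}^{d/2}$, let $Q_{v,t}$ give masses $(1\pm tv_j)/d$ to the symbols $2j-1$ and $2j$. Let $\Sigma$ consist of the diagonal states $Q_{v,a}$, and let $P=Q_{v,\eta}$. Predicting $Q_{\hat v,a}$ instead of $Q_{v,a}$ increases the divergence by $\frac{2\eta}d\log\frac{1+a}{1-a}\ge4\eta a/d$ for each $j$ with $\hat v_j\ne v_j$. Thus $Q_{v,a}$ is the best member of $\Sigma$, and the chi-square bound gives $\epsilon\le(a-\eta)^2/(1-a^2)\le4a^2/3$.

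If $v$ and $v'$ differ in one coordinate, the two laws of the sample have divergence $\frac{2n\eta}d\log\frac{1+\eta}{1-\eta}\le8n\eta^2/d=1/2$. Their total variation distance is therefore at most $1/2$. For uniformly random $v$, each coordinate is then misidentified with probability at least $1/4$. Hence, for some $v$, the expected excess risk is at least $\frac d8\cdot\frac{4\eta a}d=\frac a8\sqrt{d/n}$.\qed

\section{Concluding Remarks}
The bounds of \citet{SW} suggest choosing an embedding that makes the smallest eigenvalue of $\rho_p$ large. Theorem \ref{thm:main} shows that this is unnecessary for the smoothed QMLP over a convex class. Its excess risk is controlled by the dimension alone, or, up to a logarithm, by the effective rank of $\rho_p$.

Some questions remain open. We have not determined the minimax constant in expectation. For probability vectors the minimax risk is asymptotic to $(d-1)/(2n)$ \citep{BS}, which is half of the remainder in \eqref{eq:addone}. The logarithmic factors in Theorem \ref{thm:orig} have not been optimized. Finally, Proposition \ref{prop:four} is deterministic, so an extension to dependent data would only require bounds on $\D{\rho_p}{\tau_\lambda}$.

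\end{document}
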